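# A Short Proof of Logarithmic Regret for Online Decision Making with Costly Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Atan and van der Schaar (2016) gave a logarithmic regret bound for Optimistic Policy Selection (OPS), an algorithm that learns which information to buy and how to act on it. Their analysis counts the algorithm's rounds and estimates how long each state takes to appear. We give a short, self-contained proof that needs neither step. Its tools are one application of Hoeffding's inequality, conditional expectation and the Cauchy–Schwarz inequality. The resulting bound has explicit constants, a leading term of smaller order, and no waiting-time term. We also show that a round must end when a state–action count doubles. If only state counts are monitored, the theorem is false.

## 1. Introduction

In a contextual bandit problem, the learner sees a context before choosing an action. Atan and van der Schaar (2016) study a variant in which each part of the context has a price. A physician, for example, first orders some tests and then selects a treatment based on their results. The OPS algorithm makes both choices optimistically, and the main theorem of their paper bounds its regret by a multiple of $\log T$.

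The apparent difficulty is that the physician chooses the tests but not their results, so a rare result is learned about slowly. The original proof computes how many samples of each state would rule out a bad policy. It then divides the rounds into blocks, uses the Markov and Chernoff–Hoeffding inequalities to bound the wait for those samples, and bounds the number of rounds.

This work can be avoided, because a state contributes to the estimation error in proportion to the probability of visiting it. Fix a set of sources whose suboptimal policies have gap at least $\Delta$. Consider the times at which one of these policies is played while the confidence intervals hold. Let $M$ be the expected number of such times and $R$ their expected regret. Summing the confidence radii along the observed trajectory gives $R^2\le KM$ with $K=O(\log T)$. Since $R\ge\Delta M$, it follows that $R\le K/\Delta$. Section 8 contains the complete proof.

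## 2. Related Work

The original proof follows the analysis of UCRL by Auer and Ortner (2007). A later version of the paper (Atan and van der Schaar, revised) gives a $\tilde O(\sqrt T)$ bound for a modified algorithm. We know of no other proof of the logarithmic bound for OPS itself, but the ideas we use have precedents.

The closest general analysis is that of Liu et al. (2024), who obtain gap-dependent bounds for combinatorial bandits with randomly triggered arms, including episodic reinforcement learning. In that line of work, Liu et al. (2023) replace a visit probability by a visit indicator under the expectation, and call this *triggering probability equivalence*. We use the same step. Their gap-dependent analyses also rely on the amortization of Wang and Chen (2017), which distributes each step's regret among the arms using sample-count thresholds. Our proof needs no amortization or thresholds.

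Jaksch et al. (2010) compare a linear lower bound with a square-root upper bound on the regret of bad episodes, and our last step is this comparison. They make it with high probability, which involves a martingale bound, an episode count and a summation lemma for doubling. We make it in expectation, as in the self-bounding argument of Zimmert and Seldin (2021), and need none of those three tools. Making it separately for each set of sources preserves the individual gaps.

Other logarithmic bounds for optimistic algorithms use clipping and concentration of visit counts (Simchowitz and Jamieson, 2019), or are stated in terms of the smallest policy gap (Tirinzoni et al., 2021). All of these works treat more general models. Our contribution is to show how little of their machinery the OPS theorem requires. We invoke none of their results.

## 3. Problem Formulation

There are $D$ sources with known costs $c_i\ge0$, and $A$ actions. Let $\mathcal P$ be the family of sets of at most $m$ sources, and put $c(O)=\sum_{i\in O}c_i$. Each time $t$ has three stages.

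1. A hidden context and a hidden reward vector $r_t\in[0,1]^A$ are drawn from a fixed joint law, independently of the past.
2. The learner buys a set $O_t\in\mathcal P$ and sees a state $s_t\in\mathcal S(O_t)$, which lists the discretized values of those sources.
3. The learner takes an action $a_t$ and sees $r_t(a_t)$.

A state records which sources were bought, so the finite sets $\mathcal S(O)$ are disjoint. Write $S_O=|\mathcal S(O)|$, and let $S\ge\sum_{O\in\mathcal P}S_O$ be the total number of states. Let $p(s|O)$ be the probability of seeing $s$ after buying $O$. Let $\bar r(a,s)$ be the conditional mean reward of $a$ in state $s$. In a state of probability zero, take all rewards to be $0$.

A policy $\pi=(O,a(\cdot))$ has value
$$
\rho(\pi)=\sum_{s\in\mathcal S(O)}p(s|O)\,\bar r(a(s),s)-c(O).
$$
Let $\rho^*=\max_\pi\rho(\pi)$. Every gap $\rho^*-\rho(\pi)$ is at most $B=1+\max_{O\in\mathcal P}c(O)$. If $\pi_t$ is the policy used at time $t$, the expected regret is
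$$
\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\delta_t,\qquad \delta_t=\rho^*-\rho(\pi_t).
$$

Let $\Delta(O)$ be the smallest positive gap of a policy that buys $O$, with $\Delta(O)=\infty$ if there is none. For a suboptimal set, this is $\rho^*$ minus the best value attainable with that set. For an optimal set with unique best actions, it is $\min_s p(s|O)\Delta_{\min}(s)$, where $\Delta_{\min}(s)$ is the difference between the two best mean rewards in $s$ and states of probability zero are omitted. These are the gaps of the original paper. Our definition also covers ties, for which the original bound is infinite.

## 4. Optimistic Policy Selection (OPS) Algorithm

Let $N_t(a,s)$ and $N_t(O)$ count the occurrences of $(a,s)$ and $O$ before time $t$. Let $\hat r_t(a,s)$ and $\hat p_t(s|O)$ be the corresponding empirical means and frequencies. The confidence radii are
$$
\mathrm{conf}_i(n,u)=\min\left\{1,\sqrt{\frac{\log(\kappa_i u^\alpha)}{2n}}\right\},\qquad \kappa_1=2SA,\quad\kappa_2=4SA. \tag{1}
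$$
When there are no samples, the estimate is $0$ and the radius is $1$.

At the first time $u$ of a round, OPS computes
$$
\hat F(s)=\max_a\big[\hat r_u(a,s)+\mathrm{conf}_1(N_u(a,s),u)\big]\in[0,2], \tag{2}
$$
$$
\hat V(O)=\max_q\sum_{s\in\mathcal S(O)}q(s)\hat F(s)-c(O). \tag{3}
$$
Here $q$ satisfies $\sum_s q(s)=1$ and $|q(s)-\hat p_u(s|O)|\le\mathrm{conf}_2(N_u(O),u)$ for all $s\in\mathcal S(O)$. The proof is the same whether or not $q\ge0$ is also required.

Throughout the round, OPS buys a set maximizing $\hat V$, and in state $s$ it takes an action attaining (2). Ties are broken by any fixed rule. The round ends once some pair $(a,s)$ has occurred $\max\{1,N_u(a,s)\}$ times within it. Hence every time $t$ of the round satisfies
$$
N_t(a,s)\le2N_u(a,s)\qquad\text{for all }(a,s). \tag{4}
$$

The text of the original paper that we worked from omits the pseudo-code, so two details need comment.

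**The radii.** Formula (1) reproduces the sample-size thresholds in Lemma 4 of that paper. The cap at $1$ is as in UCRL and in the revised version. Our proof uses only $2SA\le\kappa_1\le4SA$ and $2S\le\kappa_2\le4SA$.

**The stopping rule.** The original text ends a round when the visits to a state double. We count the visits made with the currently prescribed action, which is the rule the authors spell out in their revised version. If all visits to the state are counted, as in parts of the original argument, the theorem fails (Section 6).

### 4.1. Regret Upper Bounds for OPS

Theorem 1 of Atan and van der Schaar (2016) asserts that, for $\alpha>2$,
$$
\mathrm{Reg}_T\le\sum_{O\in\mathcal P}\left[\frac{C_1AS_O^2\log(4SAT^\alpha)}{\Delta(O)}+W_O\log_2\frac TS\right]+C_2. \tag{5}
$$
Here $C_1$ and $C_2$ do not depend on $T$, and $W_O>0$ is a multiple of the waiting time $\tau(O)=\max_s1/p(s|O)$. We prove the following stronger statement.

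**Theorem 1.** *Let $\alpha>2$. For every $T\ge1$, OPS satisfies*
$$
\mathrm{Reg}_T\le\sum_{O\in\mathcal P}\frac{64\,S_O(A+S_O)\log(4SAT^\alpha)}{\Delta(O)}+8B\,\frac{\alpha-1}{\alpha-2}.
$$
*The same bound holds for any history-based rule for ending rounds that satisfies (4).*

Since $A+S_O\le2AS_O$, this gives (5) with $C_1=128$ and without the waiting-time term. For $T<S$ that term is negative, but it is at least $-W_O\log_2S$, so enlarging $C_2$ covers this range too.

## 5. Contextual Optimistic Policy Selection (COPS) Algorithm

In the contextual variant, the learner sees a free initial state $s_0$ before buying anything. The final state lies in a set $\mathcal S(O,s_0)$ of size $S_{O,s_0}$ and records both $O$ and $s_0$. Now $S$ counts the final states.

COPS keeps a count and a frequency estimate for each $(O,s_0)$. It solves (3) for each such pair and buys the best set for the observed $s_0$. The radii and rounds are as in Section 4. Let $\Delta(O,s_0)$ be the smallest positive gap, conditional on $s_0$, of a policy that buys $O$.

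**Theorem 2.** *COPS satisfies the bound of Theorem 1 with the sum taken over pairs $(O,s_0)$, and with $S_{O,s_0}$ and $\Delta(O,s_0)$ in place of $S_O$ and $\Delta(O)$.*

The original bound for COPS weights each summand by $p(s_0)$ and has $\log(4ST^\alpha)$ as its logarithm. Theorem 2 yields that form with the $T$-independent leading constant $128(1+\log A)/\min_{s_0}p(s_0)$, the minimum being over initial states of positive probability. We do not claim the weighted form with an absolute constant.

## 6. An Illustrative Example

The following example shows why the stopping rule must count state–action pairs.

**Proposition 1.** *Suppose that the first round lasts one step, and each later round ends only when the total number of visits to some state has doubled. Then there is an instance with positive gaps on which $\mathrm{Reg}_T\ge T/4$ for infinitely many $T$.*

The instance has one source, with a single possible value and cost $3$. Its two actions have deterministic rewards $1/2$ and $0$. The gaps are $\Delta(\emptyset)=1/2$ and $\Delta(\{1\})=3$, and both waiting times equal $1$. The right side of (5) is therefore $O(\log T)$.

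## 7. Conclusion and Future Work

The logarithmic regret of OPS follows from optimism and a count of the state–action pairs actually visited. The rounds enter only through (4), and the gaps enter only in the last inequality of the proof. The term $S_O^2$ comes from the coordinatewise constraints in (3). We have not determined whether it is necessary for OPS.

## 8. Proofs

Fix $T$ and put $L=\log(4SAT^\alpha)>1$. For a time $t$, let $u$ be the first time of its round, and let $H_t$ be the history before $t$. Summing (4) over the pairs belonging to a set $O$, and then over all pairs, gives
$$
N_t(O)\le2N_u(O),\qquad t-1\le2(u-1). \tag{6}
$$
Call $t$ *good* if every estimate $\hat r_u(a,s)$ and $\hat p_u(s|O)$ is within its radius of the true value, and *bad* otherwise. The history $H_t$ determines $u$, $\pi_t$ and whether $t$ is good.

**Lemma 1.** *The expected number of bad times is at most $8(\alpha-1)/(\alpha-2)$.*

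*Proof.* Draw in advance an i.i.d. sequence of states with law $p(\cdot|O)$ for each $O$. Independently, draw for each $(a,s)$ an i.i.d. sequence with the conditional law of the reward of $a$ in state $s$. Reveal the next entry of a sequence whenever it is needed. Each observation then has the correct conditional law given the past, so the law of the process is unchanged.

Let $v=\lceil t/2\rceil$, so that $v\le u$ by (6). If $t$ is bad, then for some $1\le n<t$ an estimate formed from the first $n$ entries of a sequence errs by more than $\mathrm{conf}_i(n,u)\ge\mathrm{conf}_i(n,v)$.

By Hoeffding's inequality, the mean of $n$ i.i.d. variables in $[0,1]$ errs by more than $\varepsilon$ with probability at most $2e^{-2n\varepsilon^2}$. It never errs by more than $1$. For a fixed estimate and a fixed $n$, the event above thus has probability at most $2/(\kappa_iv^\alpha)$. Hence
$$
\Pr(t\text{ is bad})\le t\left(\frac{2SA}{\kappa_1}+\frac{2S}{\kappa_2}\right)v^{-\alpha}\le4v^{1-\alpha}.
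$$
Each $v$ arises from two values of $t$, and $\sum_{v\ge1}v^{1-\alpha}\le1+1/(\alpha-2)$. ∎

Put $n_t=N_t(a_t,s_t)+1$ and $k_t=N_t(O_t)+1$. Thus time $t$ is the $n_t$-th occurrence of its state–action pair and the $k_t$-th purchase of its set of sources.

**Lemma 2.** *If $t\le T$ is good and $O_t=O$, then*
$$
\delta_t\le\sqrt{8L}\;\mathbb E\left[\frac1{\sqrt{n_t}}+\frac{S_O}{\sqrt{k_t}}\;\middle|\;H_t\right].
$$

*Proof.* Since $t$ is good, $\hat F(s)\ge\max_a\bar r(a,s)$ for every state, and the true probabilities are feasible in (3) for every set of sources. As $O$ maximizes $\hat V$, we have $\hat V(O)\ge\rho^*$.

Write $\pi_t=(O,a(\cdot))$ and $p=p(\cdot|O)$, and let $q$ attain (3). Both $p$ and $q$ sum to $1$, and $|\hat F-1|\le1$. Therefore
$$
\begin{aligned}
\delta_t&\le\hat V(O)-\rho(\pi_t)\\
&=\sum_sp(s)\big[\hat F(s)-\bar r(a(s),s)\big]+\sum_s\big[q(s)-p(s)\big]\big[\hat F(s)-1\big]\\
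&\le2\,\mathbb E\big[\mathrm{conf}_1(N_u(a_t,s_t),u)\mid H_t\big]+2S_O\,\mathrm{conf}_2(N_u(O),u).
\end{aligned}
$$
The last line uses goodness and the fact that $s_t$ has law $p$ given $H_t$.

Each count here satisfies $N_t\le2N_u$, by (4) or (6). If $N_u\ge1$, then $N_t+1\le4N_u$, and if $N_u=0$, then $N_t=0$. In both cases the radius is at most $\sqrt{2L/(N_t+1)}$, which gives the claim. ∎

**Proof of Theorem 1.** By Lemma 1, bad times contribute at most $8B(\alpha-1)/(\alpha-2)$ to the regret. For the good times, fix $O$ and set
$$
I=\{t\le T:\ t\text{ is good},\ O_t=O,\ \delta_t>0\},\qquad R=\mathbb E\sum_{t\in I}\delta_t.
$$

Suppose a pair $(a,s)$ occurs at $j$ times in $I$. The values of $n_t$ at these times are distinct positive integers, so their inverse square roots sum to at most $2\sqrt j$. There are $AS_O$ pairs, and their numbers of occurrences add up to $|I|$. The values $k_t$ for $t\in I$ are also distinct. Using Cauchy–Schwarz for the first sum, we get
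$$
\sum_{t\in I}\frac1{\sqrt{n_t}}\le2\sqrt{AS_O|I|},\qquad\sum_{t\in I}\frac1{\sqrt{k_t}}\le2\sqrt{|I|}.
$$

The event $\{t\in I\}$ is determined by $H_t$. Multiplying the inequality of Lemma 2 by its indicator, summing over $t$ and taking expectations gives
$$
R\le2\sqrt{8L}\,\big(\sqrt{AS_O}+S_O\big)\,\mathbb E\sqrt{|I|}.
$$
Now square, and use $(x+y)^2\le2x^2+2y^2$ and $(\mathbb E\sqrt{|I|})^2\le\mathbb E|I|$. Since $\delta_t\ge\Delta(O)$ for every $t\in I$,
$$
R^2\le64L\,S_O(A+S_O)\,\mathbb E|I|\le64L\,S_O(A+S_O)\,\frac{R}{\Delta(O)}.
$$
Thus $R\le64L\,S_O(A+S_O)/\Delta(O)$. Summing over $O$ proves the theorem. ∎

**Proof of Theorem 2.** Add the initial state at time $t$ to $H_t$, and let $\delta_t$ be the gap conditional on that state. The initial state is independent of the past, so $\mathbb E\sum_t\delta_t$ is still the expected regret. The proofs of Lemma 1, Lemma 2 and Theorem 1 now apply with $(O,s_0)$ in place of $O$, and with the optimal value given $s_0$ in place of $\rho^*$. ∎

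**Proof of Proposition 1.** We always have $\hat V(\{1\})\le-1<0\le\hat V(\emptyset)$, so the source is never bought and only one state is visited. A round starting at $u\ge2$ therefore lasts $u-1$ steps and ends at $T=2(u-1)$.

Suppose the worse action were used in only finitely many rounds. Its count would eventually be constant, so its index in (2) would eventually equal $1$. The index of the better action would tend to $1/2$. The worse action would then be chosen again, a contradiction.

Hence infinitely many rounds use the worse action. Each of them, apart from the first round, occupies half of the time up to its endpoint $T$ and loses $1/2$ per step. So $\mathrm{Reg}_T\ge T/4$ at these endpoints. ∎

## References

Atan, O. and van der Schaar, M. Data-driven online decision making with costly information acquisition. arXiv:1602.03600, 2016.

Atan, O. and van der Schaar, M. Data-driven online decision making with costly observations. Revised version of arXiv:1602.03600.

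Auer, P. and Ortner, R. Logarithmic online regret bounds for undiscounted reinforcement learning. In *Advances in Neural Information Processing Systems 19*, 2007.

Hoeffding, W. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

Jaksch, T., Ortner, R., and Auer, P. Near-optimal regret bounds for reinforcement learning. *Journal of Machine Learning Research*, 11:1563–1600, 2010.

Liu, X., Zuo, J., Wang, S., Lui, J. C. S., Hajiesmaili, M., Wierman, A., and Chen, W. Contextual combinatorial bandits with probabilistically triggered arms. In *ICML*, 2023. arXiv:2303.17110.

Liu, X., Wang, S., Zuo, J., Zhong, H., Wang, X., Wang, Z., Li, S., Hajiesmaili, M., Lui, J. C. S., and Chen, W. Combinatorial multivariant multi-armed bandits with applications to episodic reinforcement learning and beyond. In *ICML*, 2024. arXiv:2406.01386.

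Simchowitz, M. and Jamieson, K. Non-asymptotic gap-dependent regret bounds for tabular MDPs. In *NeurIPS*, 2019. arXiv:1905.03814.

Tirinzoni, A., Pirotta, M., and Lazaric, A. A fully problem-dependent regret lower bound for finite-horizon MDPs. arXiv:2106.13013, 2021.

Wang, Q. and Chen, W. Improving regret bounds for combinatorial semi-bandits with probabilistically triggered arms and its applications. In *NeurIPS*, 2017. arXiv:1703.01610.

Zimmert, J. and Seldin, Y. Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. *Journal of Machine Learning Research*, 22(28):1–49, 2021.
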